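\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Concurrent-Learning Based Relative Localization of Planar Robot Swarms: The Exact Data Condition for Arbitrary Motions and Generic Initial Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines which recorded data allow a planar swarm to recover its relative positions from noise-free ranges and odometry with a common heading. The concurrent-learning estimator of L\"u \emph{et al.} requires a pair of robots to record relative displacements of rank two. We replace this requirement by an exact one.
Firstly, we construct an estimator from the polynomial identities among the recorded ranges. It is globally exponentially stable under the pairwise rank condition and under its network-wide relaxation. For every fixed motion and almost every initial configuration, it is globally exponentially stable whenever the record determines the positions at all.
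Secondly, in the same generality, we characterize these records by an explicit condition on the measurement graph and the displacements accumulated around its cycles.
Thirdly, we deduce that $n+1\geq3$ generically placed robots can be localized from $2n+1$ ranges and no fewer, whereas the rank conditions need $3n$.
The iteration is linear and distributed. Its weights require a one-time algebraic computation, for which no polynomial time bound is claimed.
\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
Robots that carry one ranging radio and an odometer usually maneuver until each neighbor has been observed along two directions of relative motion. Loops in the measurement graph can make these maneuvers unnecessary. Straight cruising can be enough, and so can a single range per link. This article gives a test that uses only the odometry and the list of ranged pairs, and an estimator that converges from any initial guess when the test is passed. The guarantees assume exact measurements and exclude a set of initial placements of measure zero. The preprocessing is local when the swarm is connected by small groups that pass the test, and may be expensive otherwise.
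\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{elative} localization lets a swarm form shapes where no positioning infrastructure exists. A common approach combines inter-robot ranges with odometry. The difference of two squared ranges on one link is linear in the unknown relative position, so adaptive estimators apply. Gradient estimators of this kind need persistent excitation (PE) \cite{Nguyen}. L\"u \emph{et al.} \cite[Theorem~1]{Lu} replaced PE by a condition on stored data: their estimator is globally exponentially stable if the matrix $S_{ij}$ of recorded relative displacements of robots $i$ and $j$ has rank two. This condition has two limitations.

Firstly, it excludes ordinary operating conditions. Robots cruising at constant velocities have $\rank S_{ij}\leq1$ forever, and a pair ranged only once has $S_{ij}=0$.

Secondly, it is only sufficient. Differencing discards one equation on each link, and those equations can be decisive once the links form cycles. Pooling the differenced equations over the network does not recover them.

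We remove both limitations within the noise-free planar model of \cite{Lu}. The contributions are as follows.

1) We give a concurrent-learning estimator with an explicit global exponential rate (Theorem~\ref{T1}). Its convergence condition follows from the pairwise rank condition and from the pooled one. For every fixed motion and generic initial positions, the condition is also necessary for any method to recover the positions from the record.

2) We characterize this condition for every motion and generic initial positions (Theorem~\ref{T2}). Rank two is needed once per cluster of ranges, and no part of a cluster may be free to reflect. The motion need not be generic: robots may stop, move in parallel, or range simultaneously.

3) For generic initial positions, we decide when a cruising swarm whose neighbors have distinct velocities can be localized, and we find the least possible number of ranges.

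These gains come at the cost of computing the weights of the estimator by algebraic elimination.

Section~\ref{S2} reviews earlier work and Section~\ref{S3} fixes the model. Sections~\ref{S4} and~\ref{S5} state the main theorems, Section~\ref{S6} discusses examples and cost, and Section~\ref{S7} concludes. Proofs are in the Appendix.

\section{Related Works}\label{S2}

\subsection{Estimation Without Persistent Excitation}

Concurrent learning was introduced in \cite{Chowdhary} and applied to swarm localization in \cite{Lu}. Finite-time convergence from finitely exciting data is available through regressor extension and mixing \cite{Ortega} and through variants of concurrent learning \cite{Tatari}. Cooperative estimators allow deficient local regressors if they are jointly exciting \cite{Cao}. The flip ambiguity of a pair of robots in straight motion is described in \cite{Cornejo}.

In summary, the speed of estimation from full-rank data is well understood. When applied to differenced ranges, however, all these estimators need at least the pooled rank condition \eqref{collective} below.

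\subsection{Rigidity Based Localization}

Connelly \cite{Connelly} and Gortler, Healy and Thurston \cite{GHT} characterized the unique localizability of generic static networks by equilibrium stresses. Our Lemmas~\ref{L1} and~\ref{L2} follow their strategy. Stresses are estimated from additional perturbed measurements in \cite{Zhu}, and barycentric weights computed from ranges drive the linear iteration of \cite{Khan}.

Jackson and Jord\'an \cite{JJ} characterized the planar static case combinatorially. The work closest to Theorem~\ref{T2} is the extension by Kaszanitzky, Schulze and Tanigawa \cite{KST} to periodic frameworks, whose edges carry offsets from a fixed lattice. Our conditions are modeled on theirs. Stress criteria for periodic frameworks appear in \cite{Dewar}. The counts for local rigidity are due to Ross \cite{Ross} for lattices and to Bernstein \cite{Bernstein} for general translation groups. Our proof also adapts the path-shortening idea of Jord\'an and Vill\'anyi \cite{JV}.

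In summary, these global characterizations concern zero or lattice offsets. Odometry produces arbitrary real offsets, which usually lie in no lattice. We treat that case and link it to a convergent estimator.

\section{Preliminaries and System Overview}\label{S3}

\subsection{Notation}

The robots $\mathcal V=\{0,\dots,n\}$, $n\geq1$, have positions $p_i(t)\in\mathbb R^2$ and speeds at most $v_{\max}$. Samples are taken at $t_k=k\Delta t$. Odometry gives $z_i(t)=p_i(t)-p_i(t_0)$ in a common orientation. The unknown is $q=(q_1,\dots,q_n)\in\mathbb R^{2n}$, where $q_i=p_i(t_0)-p_0(t_0)$ is the initial position relative to the seed robot $0$. We set $q_0=0$, and likewise for other vectors in $\mathbb R^{2n}$. Rotation by $90^\circ$ is written $x^\perp$.

A \emph{range} is a triple $e=(i,j,z_e)$ with $i\neq j$, identified with $(j,i,-z_e)$. If it is taken at time $t$, its \emph{offset} is $z_e=z_i(t)-z_j(t)$. The measured squared distance is
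\begin{equation}\label{model}
y_e=f_e(q)=\|x_e\|^2,\qquad x_e=B_eq+z_e,
\end{equation}
where $B_eq=B_{ij}q=q_i-q_j$. The \emph{record} $\mathcal E$ is a finite set of ranges, so a repeated triple counts once. We view it as a multigraph on $\mathcal V$. A ranged pair is a \emph{link}, and $\mathcal G$ is the simple graph of links on $\mathcal V$. The robots touched by a set $F$ of ranges form $\mathcal V(F)$.

An \emph{ambiguity} of $F$ is a vector $\delta\in\mathbb R^{2n}$ with $f_e(q+\delta)=f_e(q)$ for all $e\in F$. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the coordinates of the recorded offsets. We call $q$ \emph{generic} if it is not a zero of any nonzero polynomial over $\mathbb K$. Since $\mathbb K$ is countable, almost every $q$ is generic for each fixed record. Nothing is assumed about the offsets.

\subsection{System Overview}

The scheme has three steps. The robots first record ranges and odometry during any motion. They then compute weights that turn the record into linear equations for $q$. Finally, they run a linear iteration on these equations and the current measurements. The real-time estimate of $p_i(t)-p_j(t)$ is $\hat q_i-\hat q_j+z_i(t)-z_j(t)$.

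\section{Adaptive Relative Localization}\label{S4}

\subsection{Existing Rank Conditions}

Two ranges $e=(i,j,z_e)$ and $e'=(i,j,z_{e'})$ give
\begin{equation}\label{diff}
(z_{e'}-z_e)^TB_{ij}q=\tfrac12\big(y_{e'}-y_e-\|z_{e'}\|^2+\|z_e\|^2\big).
\end{equation}
Let $S_{ij}=\sum uu^T$, summed over the differences $u$ of consecutive offsets recorded on link $ij$. To localize the swarm by the method of \cite{Lu}, the links with $\rank S_{ij}=2$ must connect all robots. This implies the pooled condition
\begin{equation}\label{collective}
\sum_{ij\in\mathcal G}B_{ij}^TS_{ij}B_{ij}\succ0,
\end{equation}
which holds exactly when the equations \eqref{diff} determine $q$.

\subsection{Regression From Range Identities}

A \emph{relation} is a polynomial $\Phi\in\mathbb K[y_e:e\in\mathcal E]$ such that $\Phi(f(q))=0$ for all $q$. The relations form an ideal. Fix generators $\Phi_1,\dots,\Phi_\varsigma$, which can be found by eliminating $q$ from \eqref{model}. They depend only on the links and the offsets. For $\omega\in\mathbb R^{\mathcal E}$, put
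\[
L(\omega)=\sum_e\omega_eB_e^TB_e,\qquad g(\omega)=\sum_e\omega_eB_e^Tz_e.
\]
Evaluate $\omega_m=\nabla\Phi_m(y)$ at the measured values, and let $L_m=L(\omega_m)$ and $g_m=g(\omega_m)$. Differentiating $\Phi_m(f(q))=0$ gives
\begin{equation}\label{regression}
L_mq+g_m=0,\qquad m=1,\dots,\varsigma.
\end{equation}
This is an exact linear regression with known coefficients. Its data matrix is $S=\sum_mL_m^2$.

\subsection{Concurrent-Learning Based Estimator}

Let $u_{ij}(t_k)$ be the relative displacement over $[t_k,t_{k+1}]$ of a pair ranged at both instants, and let $\tilde q=\hat q-q$. By \eqref{diff}, the innovation $\epsilon_{ij}(t_k)=u_{ij}^T(t_k)B_{ij}\tilde q(t_k)$ is measurable. Once the record is stored, we use
\begin{align}\label{estimator}
\hat q(t_{k+1})={}&\hat q(t_k)-\eta\sum_{m=1}^{\varsigma}L_m\big(L_m\hat q(t_k)+g_m\big)\notag\\
&-\eta\mu\sum_{ij}B_{ij}^Tu_{ij}(t_k)\epsilon_{ij}(t_k).
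\end{align}
The last sum runs over the currently ranged pairs, and the weight $\mu\geq0$ is arbitrary. If each robot has at most $N_{\max}$ current neighbors, set $\bar u=8N_{\max}(v_{\max}\Delta t)^2$ and
\begin{equation}\label{step}
\eta=\frac{2}{\lambda_{\min}(S)+\lambda_{\max}(S)+\mu\bar u}.
\end{equation}
Each $L_m$ is a weighted Laplacian, so the recorded term takes two rounds of communication over $\mathcal G$.

\begin{assumption}\label{A1}
The matrix $S$ is nonsingular.
\end{assumption}

\begin{theorem}\label{T1}
The following statements hold for every record.

(a) Under Assumption~\ref{A1}, the error of \eqref{estimator} is globally exponentially stable, with $\|\tilde q(t_{k+1})\|\leq\lambda\|\tilde q(t_k)\|$ and
\begin{equation}\label{rate}
\lambda=\frac{\kappa-1}{\kappa+1},\qquad
\kappa=\frac{\lambda_{\max}(S)+\mu\bar u}{\lambda_{\min}(S)}.
\end{equation}

(b) For every $q$, condition \eqref{collective} implies Assumption~\ref{A1}.

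(c) Assumption~\ref{A1} holds either for all generic $q$ or for no $q$. In the second case, the record has a nonzero ambiguity at every generic $q$, so no method can determine such a $q$ from the recorded ranges and the odometry.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{PT1}.
\end{IEEEproof}

\begin{remark}
The setting of \cite[Theorem~1]{Lu} is one link with $\rank S_{ij}=2$, and the rate proved there tends to one as $S_{ij}$ becomes ill conditioned. In that setting $S=sI_2$ with $s>0$, so $\lambda=\mu\bar u/(2s+\mu\bar u)$ can be made arbitrarily small. Fast convergence from full-rank data is already known \cite{Ortega,Tatari}. The main gain is part (c), which shows that for generic $q$ the hypothesis on the record cannot be weakened further.
\end{remark}

\section{The Exact Data Condition}\label{S5}

We now express Assumption~\ref{A1} through the links and offsets alone.

The offset $z_P$ of a directed path or cycle $P$ is the sum of the offsets of its ranges, oriented along $P$. Two ranges on one link form a cycle. A set of ranges is \emph{balanced} if all its cycles have zero offset. For example, ranges taken at one instant form a balanced set.

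A set is \emph{sparse} if each nonempty subset $F$ satisfies
\begin{equation}\label{counts}
|F|\leq\begin{cases}2|\mathcal V(F)|-3,&F\text{ balanced},\\ 2|\mathcal V(F)|-2,&\text{otherwise}.\end{cases}
\end{equation}
A \emph{circuit} is a minimal set that is not sparse. Two ranges of $\mathcal E$ belong to the same \emph{cluster} if they are equal or lie in a common circuit in $\mathcal E$. Sparse sets form a matroid (Lemma~\ref{L5}), and the clusters are its components, so they partition $\mathcal E$.

For a cluster $F$, let $\Gamma_F=\sum_Cz_Cz_C^T$, summed over the fundamental cycles of a spanning tree of $F$. Its column space is the span of all cycle offsets of $F$. A \emph{mirror} of $F$ is a nonempty set $\mathcal X\subseteq\mathcal V(F)$ such that the ranges of $F$ touching $\mathcal X$ form a balanced set and reach at most two robots outside $\mathcal X$.

\begin{theorem}\label{T2}
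For every record and every generic $q$, Assumption~\ref{A1} holds if and only if $\mathcal G$ is connected and every cluster $F$ has $\rank\Gamma_F=2$ and no mirror.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{PT2}.
\end{IEEEproof}

The condition simplifies when every link has seen some relative motion. A \emph{block} of $\mathcal G$ is a maximal connected subgraph with no cut vertex of its own.

\begin{corollary}\label{C1}
Suppose that every link is ranged at $t_0$ and has $S_{ij}\neq0$. For generic $q$, Assumption~\ref{A1} holds if and only if $\mathcal G$ is connected and $\rank\sum_{ij\in\mathcal B}S_{ij}=2$ for every block $\mathcal B$.
\end{corollary}

\begin{corollary}\label{C2}
For $n\geq2$, the smallest record that satisfies Assumption~\ref{A1} at generic $q$ has $2n+1$ ranges. Every record satisfying \eqref{collective} has at least $3n$.
\end{corollary}
\begin{IEEEproof}
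See Appendix~\ref{PC} for both corollaries.
\end{IEEEproof}

\begin{remark}
For a single link, Theorem~\ref{T2} reduces to $\rank S_{ij}=2$. For a 2-connected swarm as in Corollary~\ref{C1}, two nonparallel recorded displacements anywhere in the swarm suffice.
\end{remark}

\section{Examples and Performance Analysis}\label{S6}

Throughout this section, $q$ is generic.

\subsection{Cruising at Constant Velocities}

Let robot $i$ have constant velocity $v_i$, with $v_i\neq v_j$ on every link. Each link is ranged at $t_0$ and at least once later. However long the record is, the nonzero vector $\delta_i=(v_i-v_0)^\perp$ lies in the kernel of the matrix in \eqref{collective}. Hence no estimator that uses only \eqref{diff} can recover $q$. By Corollary~\ref{C1}, Assumption~\ref{A1} holds exactly when $\mathcal G$ is connected and the points $v_i$ of each block are not collinear.

\subsection{One Range per Link}

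Let five robots range nine of their ten pairs once each, so that every $S_{ij}$ is zero. Suppose that the cycle offsets are all nonzero and span the plane. The balanced sets are then forests, and the record is a circuit. Every robot has degree at least three. The ranges touching a mirror would therefore form a forest with at least three leaves, all outside the mirror, which is impossible. By Theorems~\ref{T1} and~\ref{T2}, the estimator converges.

\subsection{Computational Cost}

In general, elimination needs the pooled record and can be very expensive. The step size \eqref{step} also uses global information. Two cases are simpler, because Theorem~\ref{T1}(a) holds for any finite list of relations.

Under \eqref{collective}, the explicit relations \eqref{explicit} suffice. Alternatively, suppose that the swarm is connected by subrecords of bounded size, each satisfying the condition of Theorem~\ref{T2} on its own robots. Triangles of cruising robots with noncollinear velocities are an example. The generators of these subrecords force every vector in $\ker S$ to be constant on each subrecord, and hence zero. Elimination then splits into local problems of bounded size.

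\section{Conclusion}\label{S7}

We have replaced the pairwise rank condition of concurrent-learning localization by a condition that is necessary and sufficient for noise-free planar swarms with arbitrary motions and generic initial positions. A linear iteration converges globally and exponentially under this condition. The cost of computing its weights for large clusters, and its accuracy under noise, remain to be studied.

\appendices
\section{Theoretical Analysis}

\subsection{Preliminary lemmas}

In this subsection $q$ is generic, and ranges may have any offsets in $\mathbb K^2$, whether recorded or not. All notions depend only on differences of positions, so the seed may be changed freely. We use three facts, each of which says that a nonzero polynomial over $\mathbb K$ does not vanish at $q$.
\begin{itemize}
\item[(G1)] The vector $x_e$ is nonzero and is parallel to no nonzero vector of $\mathbb K^2$.
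\item[(G2)] Distinct ranges have nonparallel vectors $x_e$.
\item[(G3)] If three distinct ranges leave one robot and do not all end at the same robot, their vectors are affinely independent.
\end{itemize}

For a finite set $F$, let $J$ be the Jacobian of $f=(f_e)_{e\in F}$. Its row $e$ is the functional $\delta\mapsto2x_e^TB_e\delta$. Independence, span and rank of ranges refer to these rows. Put
\[
Z_F=\ker J,\quad W_F=\ker J^T,\quad A_F=\bigcap_{\omega\in W_F}\ker L(\omega).
\]
Elements of $Z_F$ are \emph{flexes}, and elements of $W_F$ are \emph{stresses}. A stress satisfies $\sum\omega_ex_e=0$ at every robot, summed over the ranges leaving it. This includes the seed, because these sums add up to zero.

\begin{lemma}\label{L1}
(a) If $F_0$ is independent and spans $e\notin F_0$, then some relation of $F_0\cup\{e\}$ has $\partial\Phi/\partial y_e\neq0$ at $f(q)$.

(b) The gradients at $f(q)$ of the relations of $F$ span $W_F$.

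(c) The space $A_F$ contains $Z_F$ and every ambiguity of $F$.
\end{lemma}
\begin{IEEEproof}
The classical Jacobian criterion states that polynomials over a field of characteristic zero are algebraically independent if and only if their gradients are linearly independent over the field of rational functions. Thus $F_0$ has no nonzero relation, while $F_0\cup\{e\}$ has one. Choose one of least degree in $y_e$. This degree is positive. Hence $\partial\Phi/\partial y_e$ is a nonzero polynomial of smaller degree and is not a relation. Genericity gives (a).

For any relation, $\omega(q)=\nabla\Phi(f(q))$ satisfies
\begin{equation}\label{equilibrium}
J^T\omega=2\big(L(\omega)q+g(\omega)\big)=0
\end{equation}
identically in $q$. Applying (a) to a basis $F_0$ of $F$ gives $|F|-|F_0|$ independent stresses, which proves (b).

Differentiating \eqref{equilibrium} in a direction $\nu$ gives
\begin{equation}\label{derivative}
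J^T\dot\omega+2L(\omega)\nu=0,\qquad\dot\omega=\nabla^2\Phi\,J\nu.
\end{equation}
So $J\nu=0$ implies $L(\omega)\nu=0$. If $\delta$ is an ambiguity, then $\omega(q+\delta)=\omega(q)$, and subtracting the two instances of \eqref{equilibrium} gives $L(\omega)\delta=0$. Now (c) follows from (b).
\end{IEEEproof}

\begin{lemma}\label{L2}
Let $S$ be formed from generators of the relations of $F$. Then $\ker S=A_F$, and $F$ has a nonzero ambiguity if and only if $A_F\neq0$. Whether this happens does not depend on the generic point $q$.
\end{lemma}
\begin{IEEEproof}
At $f(q)$, the gradient of $\sum_mh_m\Phi_m$ is $\sum_mh_m\omega_m$. By Lemma~\ref{L1}(b), the $\omega_m$ span $W_F$. The $L_m$ are symmetric, so $\ker S=\bigcap_m\ker L_m=A_F$. Since $\det S$ is a polynomial in $q$ over $\mathbb K$, it vanishes at all generic points or at none. If $A_F=0$, Lemma~\ref{L1}(c) excludes nonzero ambiguities.

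Suppose that $A_F\neq0$. The polynomial matrices $J$ and $S$ attain their maximal ranks at $q$, so their ranks are constant nearby. If $Z_F\neq0$, the constant rank theorem gives a curve of ambiguities. Assume therefore that $J$ is injective.

With $Q(\delta)_e=\|B_e\delta\|^2$, we have
\begin{equation}\label{expansion}
f(q+\delta)=f(q)+J\delta+Q(\delta)
\end{equation}
and $\omega^TQ(\delta)=\delta^TL(\omega)\delta$. For $\delta\in A_F$, the vector $Q(\delta)$ is thus orthogonal to $W_F$. So $Q(\delta)=J\xi(\delta)$ for a unique $\xi(\delta)$, which is a homogeneous quadratic function of $\delta$.

We claim that $\xi(\delta)\in A_F$. Since $S$ has locally constant rank, $\delta$ extends to a smooth field $\delta(q')\in\ker S(q')$ near $q$. Then $\omega_m(q')^TQ(\delta(q'))=0$. Differentiating at $q$ in a direction $\nu$ gives
\[
\dot\omega_m^TQ(\delta)=-2\dot\delta^TL_m\delta=0.
\]
By \eqref{derivative}, $0=\dot\omega_m^TJ\xi(\delta)=-2\nu^TL_m\xi(\delta)$. As $\nu$ and $m$ are arbitrary, the claim follows.

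Let $\ell(\delta)=\mathbf 1^TJ\delta$. For nonzero $\delta\in A_F$, injectivity of $J$ gives $\ell(\xi(\delta))=\sum_e\|B_e\delta\|^2>0$. Hence $\xi/\|\xi\|$ maps the closed hemisphere
\[
\{\delta\in A_F:\|\delta\|=1,\ \ell(\delta)\geq0\}
\]
continuously into itself. Brouwer's theorem gives a unit vector $\delta$ with $\xi(\delta)=c\delta$ and $c>0$ (compare the idempotents of \cite{KY}). Then $\delta^*=-\delta/c$ satisfies $\xi(\delta^*)=-\delta^*$. By \eqref{expansion}, it is a nonzero ambiguity.
\end{IEEEproof}

Call $F$ \emph{localizable} if it has no nonzero ambiguity at one, and hence every, generic $q$. The \emph{chord} of a path $P$ from $i$ to $j\neq i$ is the range $(i,j,z_P)$. If $P$ lies in $F$, its chord is \emph{admissible} when it is spanned by the ranges of $F$ that touch no interior robot of $P$. The next lemma adapts an argument of \cite{JV}.

\begin{lemma}\label{L3}
If $e$ is an admissible chord and $F\cup\{e\}$ is localizable, then $F$ is localizable.
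\end{lemma}
\begin{IEEEproof}
Assume $e\notin F$, and take an end of its path $P$ as the seed. Fix generic positions for the robots that are not interior to $P$. By Lemma~\ref{L1}(a), there is a nonzero univariate polynomial, determined by these positions, that vanishes at $f_e(q+\delta)$ for every ambiguity $\delta$ of $F$. Hence $\|x_e+B_e\delta\|$ lies in a finite set that does not depend on the interior robots. Choose $\varepsilon>0$ so that distinct elements of this set differ by more than $2\varepsilon$.

Place the interior robots so that all ranges of $P$ except the last have total length less than $\varepsilon$. These placements form a nonempty open set, so $q$ can be chosen generic. An ambiguity preserves the lengths along $P$. Therefore $\|x_e\|$ and $\|x_e+B_e\delta\|$ are both within $\varepsilon$ of the length of the last range, and they must be equal. So $\delta$ is an ambiguity of $F\cup\{e\}$, and $\delta=0$.
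\end{IEEEproof}

Let $\bar F$ be the smallest set that contains $F$ and all of its own admissible chords. It may be infinite, but each element is reached in finitely many steps. It has the same robots and span as $F$. By Lemma~\ref{L3}, $F$ is localizable if some finite subset of $\bar F$ is.

A \emph{cell} consists of three distinct ranges $e_k=(v,w_k,z_{e_k})$, $k=1,2,3$, together with the chords of the paths $w_k,v,w_l$ with $w_k\neq w_l$ that they form. Any two robots of a cell are adjacent in it. Put $w_0=v$, $a_0=q_v$ and $a_k=q_{w_k}-z_{e_k}$. The ranges of the cell then have the vectors $a_k-a_l$ with $w_k\neq w_l$.

\begin{lemma}\label{L4}
Suppose that any two distinct ranges of $F$ lie in a minimal dependent subset of $F$. For every partition of $\bar F$ into two nonempty parts, some cell contained in $\bar F$ meets both parts.
\end{lemma}
\begin{IEEEproof}
We first show that every finitely supported stress of $\bar F$ is a sum of stresses supported on cells in $\bar F$. We use induction on the number of robots touched by the support. By linearity, we may assume that the support is a minimal dependent set $C$.

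By (G1) and (G2), every robot of $C$ has degree at least three in $C$. Translations are flexes, so $|C|\leq2|\mathcal V(C)|-1$. Hence some robot $v$ meets exactly three ranges $e_1,e_2,e_3$ of $C$. Let $D$ be their cell. If $w_1=w_2=w_3$, these three ranges are dependent and $C=D$. Otherwise, (G2) and (G3) show that no three of $a_0,\dots,a_3$ are collinear.

We check that $D\subseteq\bar F$, using the standard edge-splitting argument. Say $w_1\neq w_2$. The rows of $C$ are dependent at a generic point, so they remain dependent when $q_v$ is moved to $(a_1+a_2)/2$. For a nonzero stress there, equilibrium at $v$ gives $\omega_{e_3}=0$ and $\omega_{e_1}=\omega_{e_2}$. This common value is nonzero, because the other rows of $C$ are unchanged and independent. At this position, the rows of $e_1$ and $e_2$ add up to half the row of their chord. So that chord is spanned by $C\setminus\{e_1,e_2,e_3\}$ and is admissible. The same holds for the other chords of $D$.

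Return to the generic position. Choose $\beta_0,\dots,\beta_3$, all nonzero, with $\sum\beta_k=0$ and $\sum\beta_ka_k=0$. For every $\delta$,
\[
\sum_{k<l}\beta_k\beta_l(a_k-a_l)^T(\delta_{w_k}-\delta_{w_l})=0.
\]
Terms with $w_k=w_l$ vanish, so this gives a stress of $D$ that is nonzero on $e_1$. Subtract a multiple of it from the stress of $C$ to cancel $e_1$. By (G2), the result also vanishes on $e_2$ and $e_3$. It touches fewer robots, which completes the induction.

Now suppose that no cell meets both parts. Then the restriction of any stress to either part is a stress, so no minimal dependent set meets both. Thus $F$ lies in one part. Every other range of $\bar F$ has a nonzero row spanned by $F$, so it lies in a minimal dependent set that meets $F$. It belongs to the same part, a contradiction.
\end{IEEEproof}

The next statement is known \cite{Ross,Bernstein}. We include a short derivation.

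\begin{lemma}\label{L5}
A finite set of ranges is independent if and only if it is sparse.
\end{lemma}
\begin{IEEEproof}
Translations bound the rank of a nonempty set $F$ by $2|\mathcal V(F)|-2$. If $F$ is balanced, it has a \emph{potential}, that is, vectors $c_i\in\mathbb K^2$ with $z_e=c_i-c_j$ for all $e=(i,j,z_e)\in F$. Then $\delta_i=(q_i+c_i)^\perp$ gives a further flex. So independent sets are sparse.

Conversely, let $C$ be minimal dependent, and hence connected. A flex $\delta$ of $C$ is a flex of $\bar C$, so $B_e\delta=\theta_ex_e^\perp$ for a unique scalar $\theta_e$ on each $e\in\bar C$. In a cell, the velocities $\delta_{w_k}$ preserve all distances among $a_0,\dots,a_3$ to first order. These points affinely span the plane, so the velocities form an infinitesimal rigid motion, and $\theta_e$ is constant on the cell. By Lemma~\ref{L4}, it is a single constant $\theta$ on $\bar C$. Summing around cycles gives $\theta=0$ unless $C$ is balanced. The rank $|C|-1$ therefore equals the right side of \eqref{counts}, and $C$ is not sparse.
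\end{IEEEproof}

Thus circuits are the minimal dependent sets. If two disjoint sets of ranges share at most one robot, a stress of their union restricts to a stress of each. Consequently, every cluster is connected and has no cut vertex.

\subsection{Proof of Theorem 1}\label{PT1}

(a) Let $U_k=\sum_{ij}B_{ij}^Tu_{ij}(t_k)u_{ij}^T(t_k)B_{ij}$. We have $\|u_{ij}(t_k)\|\leq2v_{\max}\Delta t$ and $\sum_{ij}B_{ij}^TB_{ij}\preceq2N_{\max}I$, so $0\preceq U_k\preceq\bar uI$. By \eqref{regression},
\[
\tilde q(t_{k+1})=\big(I-\eta(S+\mu U_k)\big)\tilde q(t_k).
\]
The eigenvalues of the symmetric matrix $S+\mu U_k$ lie between $\lambda_{\min}(S)$ and $\lambda_{\max}(S)+\mu\bar u$. With \eqref{step}, this gives \eqref{rate}.

(b) Under \eqref{collective}, solving \eqref{diff} by least squares gives an affine map $N$ over $\mathbb K$ with $N(f(q))=q$ for all $q$. Hence, for each $e\in\mathcal E$,
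\begin{equation}\label{explicit}
\Psi_e(y)=y_e-\|B_eN(y)+z_e\|^2
\end{equation}
is a relation. Adding one constant to all values on a link does not change $N(y)$. So the partial derivatives of $\Psi_e$ sum to one over the link of $e$, and to zero over every other link. Therefore $L(\nabla\Psi_e)=B_e^TB_e$. At any $f(q)$, the gradient $\nabla\Psi_e$ is a linear combination of the $\omega_m$. Thus $\ker S\subseteq\bigcap_e\ker B_e$, which is zero by \eqref{collective}.

(c) If the polynomial $\det S$ is nonzero, it is nonzero at every generic $q$. Otherwise Lemma~\ref{L2} gives a nonzero ambiguity $\delta$ at every generic $q$. Swarms that start from $q$ and $q+\delta$ and perform the same displacements then produce identical records.\hfill$\blacksquare$

\subsection{Proof of Theorem 2}\label{PT2}

By Lemma~\ref{L2}, Assumption~\ref{A1} is equivalent to localizability of $\mathcal E$, and also to $A_{\mathcal E}=0$.

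\emph{Necessity.} Suppose that $A_{\mathcal E}=0$. The graph $\mathcal G$ is connected, since otherwise a component could be translated.

Let $F$ be a cluster and $F'=\mathcal E\setminus F$. No circuit meets both, so $W_{\mathcal E}=W_F\oplus W_{F'}$ and $A_F\cap A_{F'}=0$. Since $Z_{\mathcal E}=0$ by Lemma~\ref{L1}(c), the ranks of $F$ and $F'$ add up to $2n$. Hence $\dim Z_F+\dim Z_{F'}=2n$. The inclusions $Z_F\subseteq A_F$ and $Z_{F'}\subseteq A_{F'}$ now force $A_F=Z_F$.

Every $L(\omega)$ commutes with the map $(\delta_i)\mapsto(\delta_i^\perp)$, so $A_F$ is invariant under it. For $\delta\in A_F=Z_F$ and $e\in F$, both $B_e\delta$ and $(B_e\delta)^\perp$ are thus orthogonal to $x_e\neq0$. By Lemma~\ref{L1}(c), every ambiguity $\delta$ of $F$ satisfies
\begin{equation}\label{constant}
B_e\delta=0\quad\text{for all }e\in F.
\end{equation}

If $\rank\Gamma_F\leq1$, let $O$ be the reflection in a line that is spanned by a vector of $\mathbb K^2$ and contains all cycle offsets of $F$. The vectors $(O-I)x_e$ sum to zero around each cycle of $F$, so they equal $B_e\delta$ for some $\delta$. This is an ambiguity of $F$, and it violates \eqref{constant} by (G1).

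If $\mathcal X$ is a mirror, take a potential $c$ for the ranges touching it, and put $r_i=q_i+c_i$. Choose a line through the points $r_i$ of the outside neighbors of $\mathcal X$, with a rational direction if there are fewer than two. Reflect the points $r_i$, $i\in\mathcal X$, in this line and keep the other robots fixed. All lengths in $F$ are preserved. By (G1) and (G2), no range touching $\mathcal X$ is parallel to the line, so \eqref{constant} is violated again.

\emph{Sufficiency.} Since $\mathcal G$ is connected, it is enough to show that each cluster $F$ is localizable on its own robots. We may therefore assume $\mathcal V=\mathcal V(F)$. Like $F$, the multigraph $\bar F$ is connected, has no cut vertex and no mirror, and has cycle offsets that span the plane.

For $\mathcal U\subseteq\mathcal V$ with $|\mathcal U|\geq2$, let $\bar F[\mathcal U]$ consist of the ranges with both ends in $\mathcal U$. A \emph{$\mathcal U$-path} is a path in $\bar F$ that meets $\mathcal U$ exactly in its two ends. Call $\mathcal U$ \emph{rigid} if $\bar F[\mathcal U]$ has rank $2|\mathcal U|-2$. In that case $\bar F[\mathcal U]$ spans every range on $\mathcal U$, so the chord of every $\mathcal U$-path belongs to $\bar F$.

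We use the following description of cycles. A cycle that meets $\mathcal U$ at least twice splits into $\mathcal U$-paths. Any other cycle is joined to $\mathcal U$ by two disjoint paths, because there is no cut vertex. One of these is taken trivial if the cycle meets $\mathcal U$. Its two arcs then give two $\mathcal U$-paths with the same ends, whose offsets differ by the offset of the cycle. Both pass through the component of $\bar F-\mathcal U$ that the cycle meets.

\emph{Step 1: A rigid set contains no mirror of the following form.} Let $\mathcal U$ be rigid, let $a,b\in\mathcal U$ be distinct, and let $\emptyset\neq\mathcal X\subseteq\mathcal U\setminus\{a,b\}$. We claim that the ranges of $\bar F[\mathcal U]$ touching $\mathcal X$ cannot form a balanced set with all ends in $\mathcal X\cup\{a,b\}$.

Suppose that they do, with potential $c$. Let $\mathcal D$ be a component of $\bar F-\mathcal U$ adjacent to $\mathcal X$. A $\mathcal U$-path through $\mathcal D$ from $i\in\mathcal X$ to $j$ has its chord in $\bar F[\mathcal U]$. So $j\in\mathcal X\cup\{a,b\}$, and the path has offset $c_i-c_j$. In particular, all neighbors of $\mathcal D$ lie in $\mathcal X\cup\{a,b\}$.

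Next consider a $\mathcal U$-path $P$ from $a$ to $b$ through $\mathcal D$. Join a robot $i\in\mathcal X$ to the interior of $P$ by a shortest path through $\mathcal D$. This gives $\mathcal U$-paths from $i$ to $a$ and from $i$ to $b$. Subtracting their offsets shows that $z_P=c_a-c_b$.

Let $\mathcal X^*$ be the union of $\mathcal X$ and all such components $\mathcal D$. Every $\mathcal U$-path from $i$ to $j$ made of ranges touching $\mathcal X^*$ has offset $c_i-c_j$. By the description of cycles, the ranges touching $\mathcal X^*$ form a balanced set. Outside $\mathcal X^*$ they reach only $a$ and $b$. So $\mathcal X^*$ is a mirror of $\bar F$, a contradiction.

\emph{Step 2: Some pair carries two ranges of $\bar F$.} Suppose not. Then $\bar F$ is a finite simple graph, and its cells are balanced complete graphs on four robots. Call a sequence of balanced triangles a \emph{chain} if consecutive triangles share a range. By Lemma~\ref{L4}, a cell exists. The ranges reachable by chains from one of its triangles include every cell that they meet, so by Lemma~\ref{L4} they exhaust $\bar F$. Hence some chain visits all robots.

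Choose a shortest chain $T_1,\dots,T_m$ whose set of robots $\mathcal U$ has $\bar F[\mathcal U]$ unbalanced. Then $m\geq2$. By minimality, $T_1$ has a robot $a$ in no later triangle, and $T_m$ has a robot $b$ in no earlier triangle. Deleting $T_1$ or $T_m$ from the chain shows that $\bar F[\mathcal U\setminus\{a\}]$ and $\bar F[\mathcal U\setminus\{b\}]$ are balanced.

The set $\mathcal X=\mathcal U\setminus\{a,b\}$ is nonempty and is connected by the shared ranges and the middle triangles. The two potentials thus differ by a constant on $\mathcal X$. They combine into a potential $c$ for all ranges of $\bar F[\mathcal U]$ that do not join $a$ and $b$. Since $\bar F[\mathcal U]$ is unbalanced, it contains a range $(a,b,c_a-c_b+\gamma)$ with $0\neq\gamma\in\mathbb K^2$.

Put $r_i=q_i+c_i$. The triangles are nondegenerate and consecutive ones share a side. So each flex of $\bar F[\mathcal U]$ has the form $\delta_i=\theta r_i^\perp+\text{const}$ on $\mathcal U$. The range joining $a$ and $b$ gives $\theta\gamma^T(r_a-r_b)^\perp=0$, so $\theta=0$ by (G1). Thus $\mathcal U$ is rigid, and $\mathcal X$ contradicts Step~1.

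\emph{Step 3: That pair is localized.} Let $\mathcal U=\{a,b\}$ carry two ranges. It is rigid by (G2), so the chord of every path from $a$ to $b$ lies in $\bar F$. By the description of cycles, each cycle offset is a difference of the offsets of two such chords. Hence three ranges on this pair have affinely independent offsets. By \eqref{diff}, they force $\delta_a=\delta_b$ for every ambiguity.

\emph{Step 4: The localized set grows.} Suppose that $\mathcal U\neq\mathcal V$ is rigid and that finitely many ranges of $\bar F$ force every ambiguity to be constant on $\mathcal U$. By Lemma~\ref{L4}, some cell has a range inside $\mathcal U$ and a robot $v\notin\mathcal U$. So $v$ has ranges to two distinct robots $a,b\in\mathcal U$, and $\mathcal U\cup\{v\}$ is rigid by (G2).

These two ranges form a balanced set. Step~1, applied to $\mathcal U\cup\{v\}$ with $\mathcal X=\{v\}$, therefore gives a third range from $v$ to $\mathcal U$. For an ambiguity that also preserves these three ranges, the vector $h=\delta_v-\delta_a$ satisfies $2x_e^Th+\|h\|^2=0$ on each of them. By (G3), $h=0$.

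Starting from Step~3 and repeating Step~4, we obtain a finite localizable subset of $\bar F$. By Lemma~\ref{L3}, $F$ is localizable.\hfill$\blacksquare$

\subsection{Proofs of Corollaries 1 and 2}\label{PC}

Take a cycle of $m\geq3$ links, with one range on one link and two on each of the others. These $2m-1$ ranges form a circuit. Indeed, a proper subset touching all $m$ robots has at most $2m-2$ ranges, and a subset touching fewer robots lies on a doubled forest. A balanced subset has at most one range per link, so it also satisfies \eqref{counts}.

In Corollary~\ref{C1}, every link carries at least two ranges. Each cluster lies in one block. In a block with at least three robots, any two ranges lie on the links of a common cycle of $\mathcal G$, and hence in a circuit of the above form. So the ranges of that block form one cluster. A single-link block with at least three ranges is also a cluster, since any three of them form a circuit. If it has only two ranges, the conditions of Theorem~\ref{T2} and of the corollary both fail.

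A cluster that fills a block has no mirror, because each of its robots touches two ranges on one link. Each link has a range with zero offset, so the cycle offsets of a block span the column space of $\sum_{ij\in\mathcal B}S_{ij}$. Theorem~\ref{T2} now gives Corollary~\ref{C1}.

For Corollary~\ref{C2}, Assumption~\ref{A1} implies $Z_{\mathcal E}=0$ and $W_{\mathcal E}\neq0$, so $|\mathcal E|\geq2n+1$. To attain this bound, range all links of a ring of $n+1$ robots at $t_0$. Range all but one again after a move whose relative displacements on those links are nonzero and not all parallel. The record is a circuit with $\rank\Gamma_{\mathcal E}=2$. Every robot touches a doubled link, so there is no mirror, and Theorem~\ref{T2} applies.

Finally, the rank of the matrix in \eqref{collective} is at most $|\mathcal E|$ minus the number of links. Condition \eqref{collective} requires rank $2n$ and a connected graph, which has at least $n$ links. Hence $|\mathcal E|\geq3n$.\hfill$\blacksquare$

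\begin{thebibliography}{99}
\footnotesize

\bibitem{Nguyen} T.-M. Nguyen, Z. Qiu, T. H. Nguyen, M. Cao, and L. Xie, ``Persistently excited adaptive relative localization and time-varying formation of robot swarms,'' \emph{IEEE Trans. Robot.}, vol. 36, 2020.

\bibitem{Lu} J. L\"u, K. Ze, S. Yue, K. Liu, W. Wang, and G. Sun, ``Concurrent-learning based relative localization in shape formation of robot swarms,'' arXiv:2410.06052, 2024.

\bibitem{Chowdhary} G. Chowdhary and E. Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2010.

\bibitem{Ortega} R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi, and A. Bobtsov, ``New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases,'' arXiv:1908.05125, 2019.

\bibitem{Tatari} F. Tatari, C. Panayiotou, and M. Polycarpou, ``Nonlinear discrete-time system identification without persistence of excitation: Finite-time concurrent learning methods,'' arXiv:2112.07765, 2021.

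\bibitem{Cao} G. Cao, S. Wang, M. Guay, J. Wang, Z. Duan, and M. M. Polycarpou, ``Partial excitation in parameter learning,'' arXiv:2503.02235, 2025.

\bibitem{Cornejo} A. Cornejo and R. Nagpal, ``Long-lived distributed relative localization of robot swarms,'' arXiv:1312.1915, 2013.

\bibitem{Connelly} R. Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol. 33, 2005.

\bibitem{GHT} S. J. Gortler, A. D. Healy, and D. P. Thurston, ``Characterizing generic global rigidity,'' \emph{Amer. J. Math.}, vol. 132, 2010.

\bibitem{Zhu} Y. Zhu, S. J. Gortler, and D. Thurston, ``Sensor network localization using sensor perturbation,'' \emph{ACM Trans. Sensor Netw.}, vol. 7, 2011.

\bibitem{Khan} U. A. Khan, S. Kar, and J. M. F. Moura, ``Distributed sensor localization in random environments using minimal number of anchor nodes,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.

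\bibitem{JJ} B. Jackson and T. Jord\'an, ``Connected rigidity matroids and unique realizations of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 94, 2005.

\bibitem{KST} V. E. Kaszanitzky, B. Schulze, and S. Tanigawa, ``Global rigidity of periodic graphs under fixed-lattice representations,'' arXiv:1612.01379, 2016.

\bibitem{Dewar} S. Dewar, B. Schulze, S. Tanigawa, and L. Theran, ``Uniquely realizable crystal structures: Global rigidity of periodic frameworks,'' arXiv:2510.19529, 2025.

\bibitem{Ross} E. Ross, ``Inductive constructions for frameworks on a two-dimensional fixed torus,'' \emph{Discrete Comput. Geom.}, vol. 54, 2015.

\bibitem{Bernstein} D. I. Bernstein, ``Generic symmetry-forced infinitesimal rigidity: Translations and rotations,'' arXiv:2003.10529, 2020.

\bibitem{JV} T. Jord\'an and S. Vill\'anyi, ``Globally linked pairs of vertices in generic frameworks,'' \emph{Combinatorica}, vol. 44, 2024.

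\bibitem{KY} J. L. Kaplan and J. A. Yorke, ``Nonassociative, real algebras and quadratic differential equations,'' \emph{Nonlinear Anal.}, vol. 3, 1979.

\end{thebibliography}

\end{document}
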